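# Follow-the-Perturbed-Leader for Decoupled Bandits: A Short Proof of Best-of-Both-Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decoupled bandit, the learner pays for one arm and observes a separately chosen one. Kim, Lee and Oh proved that a Follow-the-Perturbed-Leader (FTPL) policy with Pareto perturbations has a Best-of-Both-Worlds (BOBW) guarantee for this problem. We give a short, elementary proof of their result for the same policy, learning rate and parameter ranges. One application of Hölder's inequality bounds the stability of the policy by powers of its true selection probabilities. Both regimes then follow from a single regret inequality, without a good event, lower bounds on selection probabilities, convex duality or special functions. The proof also removes the additive $K/\Delta_{\min}$ term from their stochastic bound and gives regret $\mathcal O\big(\sqrt{K\sum_{i\ne i^*}\Delta_i^{-2}}\big)$ for shape $\alpha=3$.

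## 1 Introduction

In the multi-armed bandit problem, a learner chooses among $K$ arms for $T$ rounds and sees only the losses it pays. Avner et al. (2012) introduced the *decoupled* variant, in which the observed arm may differ from the arm paid for. The adversarial regret is still $\Omega(\sqrt{KT})$, but the stochastic regret can be bounded independently of $T$. A policy that is (nearly) optimal in both regimes, without being told which it faces, is said to have a BOBW guarantee.

Rouyer and Seldin (2020) obtained such a guarantee using Follow-the-Regularized-Leader (FTRL) with Tsallis entropy. Their bounds are $\mathcal O(\sqrt{KT})$ and $\mathcal O(K/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest of the suboptimality gaps $\Delta_i$. Jin et al. (2023) sharpened the stochastic rate of FTRL to $\mathcal O\big(\sqrt{K\sum_i\Delta_i^{-2}}\big)$.

FTRL solves an optimization problem in every round. Kim et al. (2026) avoided this with an FTPL policy that explores according to closed-form surrogates of its selection probabilities. Their policy is simple, but its analysis is long. The regret is first bounded in terms of the estimated losses, and much of the proof goes into converting that bound into one on probabilities. This suggests a question:

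> *Can the regret of this policy be bounded directly in terms of its true selection probabilities?*

**Contributions.** We show that it can. Once the perturbations of the other arms are fixed, an arm is selected exactly when its own perturbation exceeds a threshold. Its selection probability, its penalty and its stability are governed by three moments of this threshold, which Jensen's and Hölder's inequalities compare. This gives the following.

- We give self-contained proofs of the adversarial and stochastic theorems of Kim et al. (2026), both from one inequality (Theorems 3.1 and 3.2).
- For $\alpha=3$, the same proof shows that the unmodified policy attains the rate of Jin et al. (Corollary 3.3). Kim et al. left this improvement open and proposed arm-dependent learning rates as a route to it.

## 2 Preliminaries

**Notation.** We assume $K\ge2$ and write $[K]=\{1,\dots,K\}$. The vectors $e_i$ form the standard basis of $\mathbb R^K$, and $x\wedge y=\min\{x,y\}$. For a nonnegative random variable $V$, let $\|V\|_s=(\mathbb E V^s)^{1/s}$. The notation $\mathcal O(\cdot)$ hides factors that depend only on the policy parameters $\alpha$ and $c$.

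### 2.1 Problem setting

In round $t$, the environment picks $\ell_t\in[0,1]^K$, possibly depending on earlier rounds. Using fresh randomness, the learner draws an arm $i_t\sim w_t$ to exploit and an arm $j_t\sim p_t$ to explore. It pays $\ell_{t,i_t}$ and sees only $\ell_{t,j_t}$. The pseudo-regret is

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\langle \ell_t,w_t-e_{i^*}\rangle,
\qquad i^*\in\arg\min_i\mathbb E\sum_{t=1}^T\ell_{t,i}.
$$

The *adversarial regime* imposes no further condition. In the *stochastically constrained adversarial (SCA) regime* (Wei and Luo, 2018), the conditional mean of $\ell_{t,i}-\ell_{t,i^*}$ given the past is a constant $\Delta_i$. This covers i.i.d. losses. If the best arm is unique, then $\Delta_i\in(0,1]$ for $i\ne i^*$, and

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\sum_{i\ne i^*}\Delta_iw_{t,i}. \tag{1}
$$

We use nothing else about this regime.

The loss estimates are $\hat\ell_t=(\ell_{t,j_t}/p_{t,j_t})e_{j_t}$, with sums $\hat L_t=\sum_{s<t}\hat\ell_s$. Let $\mathbb E_t$ denote expectation given everything that precedes the learner's draws in round $t$, including $\ell_t$. Then $\mathbb E_t\hat\ell_t=\ell_t$.

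### 2.2 Previous approaches to the analysis of FTPL

The proof of Kim et al. (2026) builds on Honda et al. (2023) and Lee et al. (2024). It decomposes the regret using convex conjugates and Bregman divergences, following Zhan et al. (2025), and estimates the resulting integrals by incomplete Beta and gamma functions. For the SCA regime, it introduces a good event on which $i^*$ leads by a sufficient margin. This requires three more lemmas:

- two-sided bounds on $w_{t,i}$ on the event;
- a lower bound on the regret off the event;
- a stability bound for $i^*$ that relies on an imported tail estimate.

Later work carries these methods to other problems. Lee et al. (2026) use the surrogates to design adaptive learning rates and retain a similar event. Lee and Yoo (2026) apply the surrogates to graph feedback. For matroid semi-bandits, Chen and Honda (2026) bound stability by powers of the selection probabilities in auxiliary equal-loss problems. We know of no later proof of the decoupled result itself.

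Several of our ingredients are known. The regret decomposition is the be-the-leader argument (Kalai and Vempala, 2005) in potential form. Conditioning on the other arms' perturbations comes from the hazard-rate analysis of Abernethy et al. (2015). Our penalty bound is a Pareto instance of the marginal-distribution bounds of Natarajan et al. (2009), used for bandits by Li et al. (2024). Honda et al. (2023) charge the stability of $i^*$ to the other arms, and Lee et al. (2026) single out the current leader, as we do. The last step is the self-bounding technique (Zimmert and Seldin, 2021), applied as in Rouyer and Seldin (2020). The new step is Lemma 3.6, which lets these ingredients combine without a good event.

## 3 A direct analysis of FTPL for decoupled bandits

This section explains the obstacle, recalls the policy, and states the results and the lemmas behind them.

### 3.1 Technical challenges

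To use (1), one needs an upper bound on the regret in terms of $w_t$. The surrogates bound $w_t$ from above, so a regret bound in terms of them points the wrong way. Nor can the comparison be reversed uniformly in $K$. When all estimated losses are equal, the second-ranked arm has selection probability $1/K$ and surrogate probability $1/2$ (Lee et al., 2026). The good event serves to exclude such configurations.

We avoid the reverse comparison by bounding the sensitivity of $w_{t,i}$ by a product of two factors. One is the exploration weight of arm $i$, which cancels against the importance weight. The other is a power of $w_{t,i}$ itself.

### 3.2 The policy

Fix $\alpha>1$ and $c>0$, and put

$$
\beta=1-\frac1\alpha,\qquad 
\gamma=\frac{\alpha+1}{2\alpha}=1-\frac\beta2,\qquad 
\eta_t=\frac{cK^{\frac1\alpha-\frac12}}{\sqrt t}.
$$

Let $\lambda_{t,i}=\eta_t(\hat L_{t,i}-\min_j\hat L_{t,j})$. Let $\sigma_{t,i}\in[K]$ be the rank of $\lambda_{t,i}$ in increasing order, with ties broken arbitrarily. We call the arm of rank one the *leader*. Algorithm 1 of Kim et al. (2026), henceforth *the policy*, acts as follows.

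**Exploitation.** Draw $r_{t,1},\dots,r_{t,K}$ independently from the Pareto density $f(x)=\alpha x^{-\alpha-1}$ on $[1,\infty)$, and play $i_t=\arg\max_i(r_{t,i}-\lambda_{t,i})$.

**Exploration.** Draw $j_t\sim p_t$, where

$$
p_{t,i}=\frac{q_{t,i}}{\sum_jq_{t,j}},\qquad 
q_{t,i}=\left(\frac1{(1+\lambda_{t,i})^{\alpha}}\wedge\frac1{\sigma_{t,i}}\right)^{\gamma}. \tag{2}
$$

Note that $q_{t,i}\le1$, with equality for the leader.

### 3.3 Theoretical guarantees

Define the constants

$$
m=\left\lceil\frac{\gamma}{1-\gamma}\right\rceil=\left\lceil\frac{\alpha+1}{\alpha-1}\right\rceil,
\qquad C=\frac{8c\alpha m+1/c}{\beta}\ge1.
$$

**Theorem 3.1.** *For every $\alpha>1$ and $c>0$, the regret of the policy in the adversarial regime satisfies*

$$
\mathrm{Reg}(T)\le5C\sqrt{KT}.
$$

**Theorem 3.2.** *For every $\alpha\in(1,3]$ and $c>0$, its regret in the SCA regime with a unique best arm satisfies*

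$$
\mathrm{Reg}(T)\le(2C)^\alpha\sum_{t=1}^T\sum_{i\ne i^*}\frac{\sqrt K\,\Delta_i^{1-\alpha}}{t^{\alpha/2}}+2C^2K^{1/\alpha}.
$$

These imply Theorems 3.1 and 3.2 of Kim et al. (2026). Their additive term is $K/\Delta_{\min}$, which is at least $K^{1/\alpha}$.

**Corollary 3.3.** *If $\alpha=3$ in Theorem 3.2, then*

$$
\mathrm{Reg}(T)\le30C^2\sqrt{K\sum_{i\ne i^*}\frac1{\Delta_i^{2}}}
\le30C^2\sqrt{\frac K{\Delta_{\min}}\sum_{i\ne i^*}\frac1{\Delta_i}}.
$$

The second bound is their Corollary 3.3 without its additive $K/\Delta_{\min}$. If one gap equals $\Delta\le K^{-1/2}$ and the others are of constant order, the guarantee improves from $\mathcal O(K/\Delta)$ to $\mathcal O(\sqrt K/\Delta)$.

### 3.4 Proof outline for both regimes

Let $r$ be a Pareto perturbation vector independent of everything else, and let $\mathbb E_r$ and $\mathbb P_r$ integrate over $r$ alone. For $\lambda\in\mathbb R^K$, define

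$$
I(\lambda)=\arg\max_i(r_i-\lambda_i),\qquad\phi_i(\lambda)=\mathbb P_r[I(\lambda)=i].
$$

The maximizer is almost surely unique, and it does not change when a constant is added to every coordinate of $\lambda$. We have $w_t=\phi(\lambda_t)$, and we set $w_t^+=\phi(\lambda_t+\eta_t\hat\ell_t)$.

**Lemma 3.4 (Regret decomposition).** *With $1/\eta_0=0$,*

$$
\mathrm{Reg}(T)\le\mathbb E\sum_{t=1}^T\left[\langle\hat\ell_t,w_t-w_t^+\rangle+\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\mathbb E_r\big[r_{I(\lambda_t)}-r_{i^*}\big]\right].
$$

The two summands are the *stability* and the *penalty*. We control both through the threshold

$$
\theta_i(\lambda)=\max\Big\{1,\ \max_{j\ne i}(r_j+\lambda_i-\lambda_j)\Big\},\qquad V_i=\theta_i^{-\alpha}.
$$

The threshold is independent of $r_i$, and almost surely $I(\lambda)=i$ if and only if $r_i>\theta_i$. Integrating over $r_i$ gives the first two identities below, and the third is the definition of $f$:

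$$
\phi_i(\lambda)=\mathbb E_rV_i,\qquad 
\mathbb E_r\big[r_i\mathbb 1\{I(\lambda)=i\}\big]=\frac1\beta\,\mathbb E_rV_i^{\beta},\qquad 
f(\theta_i)=\alpha V_i^{2\gamma}. \tag{3}
$$

**Lemma 3.5 (Penalty).** *For every $t$,*

$$
\mathbb E_r\big[r_{I(\lambda_t)}-r_{i^*}\big]\le\frac1\beta\sum_{i\ne i^*}w_{t,i}^\beta.
$$

This is Jensen's inequality, since $\beta<1$. The third exponent in (3) is $2\gamma>1$, so there we use Hölder's inequality instead.

**Lemma 3.6 (Density at the threshold).** *For every $t$ and every arm $i$ other than the leader,*

$$
\mathbb E_rf(\theta_i(\lambda_t))\le\alpha m\,q_{t,i}\,w_{t,i}^\gamma.
$$

An update moves the thresholds, and Lemma 3.6 limits the probability mass that they cross.

**Lemma 3.7 (Stability).** *Let $\varepsilon_t=(2c/\beta)K^{\gamma}/\sqrt{Kt}$. If $(\alpha+1)\varepsilon_t\le1$, then*

$$
\mathbb E_t\langle\hat\ell_t,w_t-w_t^+\rangle\le4\alpha m\,\varepsilon_t\sum_{i\ne i^*}w_{t,i}^\gamma.
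$$

**Combining the lemmas.** We have $2\gamma-1=1/\alpha$ and $2c(\alpha+1)/\beta\le C$. Hence the condition of Lemma 3.7 can fail only for $t<C^2K^{1/\alpha}$. In those rounds, the expected stability is at most $\mathbb E_t\langle\hat\ell_t,w_t\rangle\le1$. For the penalty, $\sqrt t-\sqrt{t-1}\le1/\sqrt t$ gives

$$
0\le\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\frac{K^\beta}{c\sqrt{Kt}}.
$$

Substituting Lemmas 3.5 and 3.7 into Lemma 3.4, we obtain, in every environment,

$$
\boxed{\ \mathrm{Reg}(T)\le\mathbb E\sum_{t=1}^Tg_t+\big(T\wedge C^2K^{1/\alpha}\big),\qquad 
g_t=\frac C{\sqrt{Kt}}\sum_{i\ne i^*}\max\big\{(Kw_{t,i})^\beta,(Kw_{t,i})^\gamma\big\}.\ } \tag{4}
$$

Theorem 3.1 follows from (4) and $\sum_iw_{t,i}=1$. Theorem 3.2 and Corollary 3.3 follow from (4) and (1). Appendix A proves the four lemmas, and Appendices B and C give these deductions.

## 4 Conclusion

The BOBW guarantee of Kim et al. (2026) reduces to a comparison of three moments of one random threshold. The surrogates cancel from the regret bound, so they never need to be bounded by the true probabilities. This removes the good event, and with it the $K/\Delta_{\min}$ term that its complement contributed. The cancellation relies on the exploration rule (2), and we make no claim about standard bandits, where the importance weight is $1/w_{t,i}$.

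## Appendix A. Proofs of the lemmas

In A.2–A.4, we fix a round and drop the index $t$. The leader is denoted by $k$, and $\theta_i$ and $V_i$ are evaluated at $\lambda=\lambda_t$.

### A.1 Proof for the regret decomposition (Lemma 3.4)

Define

$$
\Phi_t(L)=\mathbb E_r\max_i\left\{\frac{r_i-r_{i^*}}{\eta_t}-(L_i-L_{i^*})\right\}.
$$

Taking $i=i^*$ shows that $\Phi_t\ge0$, and $\Phi_0(\hat L_1)=0$. For $t\ge1$, the maximum is attained at $I(\eta_tL)$. In each difference below, evaluate both maxima at the maximizer of the first:

$$
\begin{aligned}
\Phi_t(\hat L_{t+1})-\Phi_t(\hat L_t)&\le\langle\hat\ell_t,e_{i^*}-w_t^+\rangle,\\
\Phi_t(\hat L_t)-\Phi_{t-1}(\hat L_t)&\le\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\mathbb E_r\big[r_{I(\lambda_t)}-r_{i^*}\big].
\end{aligned}
$$

Summed over $t$, the left sides telescope to $\Phi_T(\hat L_{T+1})\ge0$. Add $\sum_t\langle\hat\ell_t,w_t-e_{i^*}\rangle$, whose mean is $\mathrm{Reg}(T)$, to both sides and take expectations. ∎

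### A.2 Proof for the penalty term (Lemma 3.5)

Since $r_{i^*}\ge0$, we have $r_{I(\lambda)}-r_{i^*}\le\sum_{i\ne i^*}r_i\mathbb 1\{I(\lambda)=i\}$. By (3) and Jensen's inequality, the $i$-th summand has mean $\beta^{-1}\mathbb E_rV_i^\beta\le\beta^{-1}w_i^\beta$. ∎

### A.3 Proof for the density at the threshold (Lemma 3.6)

Let $i\ne k$. Comparing with the leader gives $\theta_i\ge r_k+\lambda_i\ge1+\lambda_i$, so

$$
V_i\le(1+\lambda_i)^{-\alpha}.
$$

Also, $\theta_i\ge r_j$ for each of the $\sigma_i-1$ arms $j$ ranked ahead of $i$. Thus $V_i$ is at most the minimum of the corresponding variables $r_j^{-\alpha}$, which are independent and uniform on $(0,1)$. Hence

$$
\mathbb E_rV_i^m\le\int_0^1mx^{m-1}(1-x)^{\sigma_i-1}\,dx
=\frac{m!}{\sigma_i(\sigma_i+1)\cdots(\sigma_i+m-1)}\le\Big(\frac m{\sigma_i}\Big)^m.
$$

By (2), these two bounds give $\|V_i\|_m^\gamma\le m^\gamma q_i\le mq_i$. Now apply Hölder's inequality with exponents $1/\gamma$ and $1/(1-\gamma)$, and recall that $\gamma/(1-\gamma)\le m$:

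$$
\mathbb E_r\big[V_i^\gamma\cdot V_i^\gamma\big]
\le(\mathbb E_rV_i)^\gamma\,\|V_i\|_{\gamma/(1-\gamma)}^\gamma
\le w_i^\gamma\,\|V_i\|_m^\gamma
\le m\,q_i\,w_i^\gamma.
$$

The lemma follows because $f(\theta_i)=\alpha V_i^{2\gamma}$. ∎

### A.4 Proof for the stability term (Lemma 3.7)

By (2),

$$
\eta\sum_jq_j\le\eta\sum_{n=1}^Kn^{-\gamma}\le\frac{\eta K^{1-\gamma}}{1-\gamma}=\varepsilon.
$$

Exploring arm $j$ therefore raises $\lambda_j$ by $h_j:=\eta\ell_j/p_j\le\varepsilon/q_j$. Averaging over the explored arm,

$$
\mathbb E_t\langle\hat\ell,w-w^+\rangle=\sum_j\ell_j\delta_j\le\sum_j\delta_j,
\qquad\text{where }\ \delta_j=\phi_j(\lambda)-\phi_j(\lambda+h_je_j)\ge0.
$$

*Arms other than the leader.* Raising $\lambda_j$ by $h_j$ raises $\theta_j$ by at most $h_j$. Since $f$ is decreasing on $[1,\infty)$, Lemma 3.6 gives

$$
\delta_j\le\mathbb E_r\int_{\theta_j}^{\theta_j+h_j}f(x)\,dx\le h_j\,\mathbb E_rf(\theta_j)\le\alpha m\,\varepsilon\,w_j^\gamma\qquad(j\ne k).
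$$

*The leader.* Here $q_k=1$, so $h_k\le\varepsilon$. For $i\ne k$, the new threshold $\theta_i'=\theta_i(\lambda+h_ke_k)$ satisfies

$$
1\le\theta_i'\le\theta_i\le\theta_i'+\varepsilon\le(1+\varepsilon)\theta_i'.
$$

Thus $f(\theta_i')\le(1+\varepsilon)^{\alpha+1}f(\theta_i)\le3f(\theta_i)$, because $(\alpha+1)\varepsilon\le1$. The probability lost by the leader is gained by the other arms. By Lemma 3.6 and $q_i\le1$,

$$
\delta_k=\sum_{i\ne k}\mathbb E_r\int_{\theta_i'}^{\theta_i}f(x)\,dx
\le3\varepsilon\sum_{i\ne k}\mathbb E_rf(\theta_i)
\le3\alpha m\,\varepsilon\sum_{i\ne k}w_i^\gamma.
$$

Adding the two cases gives $\sum_j\delta_j\le4\alpha m\varepsilon\sum_{i\ne k}w_i^\gamma$.

Finally, since $\lambda_k\le\lambda_{i^*}$, swapping $r_k$ and $r_{i^*}$ turns any outcome in which $i^*$ is selected into one in which $k$ is selected. Hence $w_k\ge w_{i^*}$, and so $\sum_{i\ne k}w_i^\gamma\le\sum_{i\ne i^*}w_i^\gamma$. ∎

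## Appendix B. Regret bound for adversarial bandits (Theorem 3.1)

For $x\ge0$, we have $\max\{x^\beta,x^\gamma\}\le1+x$. Since $\sum_iw_{t,i}=1$, this gives $g_t\le2C\sqrt{K/t}$, and therefore

$$
\sum_{t\le n}g_t\le4C\sqrt{Kn}\qquad(0\le n\le T). \tag{5}
$$

The remaining term of (4) is at most $T\wedge C^2K\le C\sqrt{KT}$, because a minimum is at most a geometric mean. Hence $\mathrm{Reg}(T)\le5C\sqrt{KT}$. ∎

## Appendix C. Regret bound for stochastic bandits (Theorem 3.2 and Corollary 3.3)

For $\alpha\le3$ we have $\beta\le\gamma$, so $\max\{(Kw)^\beta,(Kw)^\gamma\}\le K^\gamma w^\beta$ for $w\in[0,1]$. Thus

$$
g_t\le\sum_{i\ne i^*}a_tw_{t,i}^\beta,\qquad\text{where }\ a_t=\frac{CK^{1/(2\alpha)}}{\sqrt t}.
$$

Since $x^\beta y^{1-\beta}\le x+y$ for $x,y\ge0$,

$$
a_tw_{t,i}^\beta=\Big(\frac{\Delta_iw_{t,i}}2\Big)^{\beta}\Big(a_t^\alpha\Big(\frac2{\Delta_i}\Big)^{\alpha-1}\Big)^{1-\beta}
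\le\frac{\Delta_iw_{t,i}}2+\frac{(2C)^\alpha}2\cdot\frac{\sqrt K\,\Delta_i^{1-\alpha}}{t^{\alpha/2}}.
$$

Fix an integer $\tau\ge0$. In (4), use (5) for the rounds $t\le\tau\wedge T$ and the last display for the rest. By (1), the terms $\Delta_iw_{t,i}/2$ contribute at most $\mathrm{Reg}(T)/2$ in expectation. Moving them to the left and doubling gives

$$
\mathrm{Reg}(T)\le8C\sqrt{K\tau}+(2C)^\alpha\sum_{\tau<t\le T}\ \sum_{i\ne i^*}\frac{\sqrt K\,\Delta_i^{1-\alpha}}{t^{\alpha/2}}+2C^2K^{1/\alpha}. \tag{6}
$$

Taking $\tau=0$ proves Theorem 3.2. ∎

For Corollary 3.3, let $\alpha=3$ and $H=\sum_{i\ne i^*}\Delta_i^{-2}\ge1$. Choose $\tau=\lceil C^2H\rceil$, so that $C^2H\le\tau\le2C^2H$. Since $\sum_{t>\tau}t^{-3/2}\le2/\sqrt\tau$, inequality (6) yields

$$
\mathrm{Reg}(T)\le8C\sqrt{K\tau}+\frac{16C^3\sqrt K\,H}{\sqrt\tau}+2C^2K^{1/3}
\le(8\sqrt2+16+2)\,C^2\sqrt{KH}\le30C^2\sqrt{KH}.
$$

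The second inequality of the corollary follows from $H\le\Delta_{\min}^{-1}\sum_{i\ne i^*}\Delta_i^{-1}$. ∎
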